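\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{Feature Weights under Class Distribution Shifts:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A representation trained for zero-shot verification may favor the features that separate the majority type of training classes. Slavutsky and Benjamini give a sufficient condition for this effect in a Gaussian model. We show that their proposition is false as printed, by an exact six-dimensional counterexample, and trace the failure to two algebraic slips. We then give a short proof of the corrected proposition, without one of its two hypotheses: (a) the expected loss is written as a sum of squares, and (b) weight is transferred from one block of features to another. The same sum of squares yields a necessary and sufficient condition, which establishes the printed conclusion for every choice of parameters at which it is true.
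\end{abstract}

\section{Introduction}\label{sec:intro}

Zero-shot verification systems are trained on one collection of classes and used on another. When a type of class that was rare in training becomes common, the features selected in training may lose their value. This leads to a basic question: when does loss minimization favor the features of the majority type?

Slavutsky and Benjamini \cite{SB} study this question in a Gaussian model with two class types. Their main theoretical result, Proposition~1 of \cite{SB}, asserts that the majority features receive at least as much total squared weight as the minority features, provided that a ratio of dimensions lies between two explicit bounds. Their argument expands the loss through trace formulas for Gaussian quadratic forms, and then combines three coupled stationarity equations.

The printed statement is false, so it cannot be proved as it stands. In this paper we first give a simpler proof of the statement obtained once the algebra of \cite{SB} is corrected (Proposition~\ref{prop:main}). We then determine exactly when the conclusion holds (Proposition~\ref{prop:exact}), so that no true case of the printed statement is lost. The results are stated in \S\ref{sec:model}, the method is described in \S\ref{sec:approach}, and the counterexample is given in \S\ref{sec:counter}. Complete proofs appear in Appendix~\ref{app:analysis}.

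\subsection{Problem Setup}

Let $(z,z')$ be a pair of points in $\mathbb{R}^d$. The pair is \emph{positive} ($y=1$) if the points share a class and \emph{negative} ($y=0$) otherwise, each with probability $\frac12$. For $g(z)=Wz$ with $W=\operatorname{diag}(w)$, put $d_g=\|W(z-z')\|^2$. As in \cite{SB}, we use the contrastive loss \cite{HCL} without its hinge:
\begin{equation}
\widetilde{\ell}=y\,d_g^2+(1-y)(m-d_g)^2 .
\end{equation}
We take $m>0$, since for $m=0$ all optimal weights vanish. Our goal is to compare the weights that a minimizer of $\E[\widetilde\ell]$ over diagonal matrices assigns to different features.

\section{Background on Quadratic Weight Allocation}\label{sec:background}

The closest work is \cite{SB}, from which we take the model, the question, and the reduction to three squared weights. We know of no other proof or correction of its proposition. Our proofs use none of its lemmas, but they adapt the three classical ideas below.

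\paragraph{Diagonal metric learning} exploits the fact that a squared distance is linear in the squared weights. Schultz and Joachims \cite{SJ} use this to obtain a convex quadratic program.

\paragraph{Mean--variance analysis} was introduced by Markowitz \cite{Mar}, who compares nonnegative allocations of equal mean by their variance. Our transfer of weight is a comparison of this kind.

\paragraph{Cut-off rules} describe an optimal allocation through a single threshold. The second step in the proof of Proposition~\ref{prop:exact} is an instance of the portfolio rule of Elton, Gruber and Padberg \cite{EGP}. It is related to water-filling \cite[\S5.5.3]{BV}, which Torralba and Weiss \cite{TW} apply to a different contrastive objective.

\section{Optimal Weights in the Parametric Model}\label{sec:model}

In the model of \cite{SB}, classes are drawn independently. A class has type $a_1$ with probability $\rho>\frac12$, and type $a_2$ otherwise. A class of type $a$ is a vector $c\sim\mathcal N(0,\Sigma_a)$, and its points are independent draws from $\mathcal N(c,\nu_zI_d)$. The coordinates form blocks $B_0,B_1,B_2$ of sizes $d_0,d_1,d_2\ge1$, and
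\[
\Sigma_{a_1}=\operatorname{diag}(\nu_0I_{d_0},\,\nu_1I_{d_1},\,\nu_2I_{d_2}),\qquad
\Sigma_{a_2}=\operatorname{diag}(\nu_0I_{d_0},\,\nu_2I_{d_1},\,\nu_1I_{d_2}).
\]
The ordering assumed in \cite{SB} is $0<\nu_2<\nu_z\le\nu_0<\nu_1$. We need only that all four variances are positive and that $\nu_2<\nu_1$.

Denote by $U_j=\sum_{k\in B_j}w_k^2$ the total squared weight of block $j$, and by $U_j^*$ its value at a minimizer.\footnote{This is $d_j\overline w_j^{*2}$ in \cite{SB}. The printed definitions of these averages omit a square and the block offsets in the summation limits. We follow the meaning fixed by the proof there, which compares $d_1u_1^2$ with $d_2u_2^2$, where $u_j$ is the common weight in block $j$.} Set
\begin{gather*}
b_0=\nu_z+\nu_0,\qquad b_1=\nu_z+\rho\nu_1+(1-\rho)\nu_2,\qquad b_2=\nu_z+\rho\nu_2+(1-\rho)\nu_1,\\
v=\tfrac12\rho(1-\rho)(\nu_1-\nu_2)^2,\qquad M_0=\nu_z^2+b_0^2,\qquad M_j=\nu_z^2+b_j^2+v\quad(j=1,2),
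\end{gather*}
and $q_j=2M_j/d_j$ for $j=0,1,2$. Note that $b_1>b_2>0$. In this notation, the constants of \cite[Appendix B.2]{SB} are
\begin{equation}\label{eq:h}
\psi_j=2(M_j-\nu_zb_j),\qquad \eta_{0j}=2(\nu_z^2+b_0b_j),\qquad
h_l=\frac{\psi_1b_2}{\psi_2b_1},\qquad h_u=\frac{\psi_1\eta_{02}}{\psi_2\eta_{01}},
\end{equation}
and the printed claim is
\begin{equation}\label{eq:printed}
h_l<\frac{d_2+2}{d_1+2}<h_u\quad\Longrightarrow\quad U_2^*\le U_1^*.
\end{equation}

Correcting the derivation of \eqref{eq:printed} multiplies the middle ratio by $d_1/d_2$ and replaces $\psi_j$ by $M_j$ (see Appendix~\ref{app:comparison}). The following proposition contains the resulting statement, and shows that its upper bound can be dropped. The proof is in Appendix~\ref{app:main}.

\begin{proposition}\label{prop:main}
If $q_1/b_1\le q_2/b_2$, then $U_2^*\le U_1^*$. In particular, $U_2^*\le U_1^*$ whenever
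\begin{equation}\label{eq:corrected}
h_l\le\frac{d_1}{d_2}\cdot\frac{d_2+2}{d_1+2},
\end{equation}
whether $h_l$ is evaluated as in \eqref{eq:h} or with $M_j$ in place of $\psi_j$.
\end{proposition}

The correction changes the range of the statement. The proof shows that $h_l>1$, so \eqref{eq:corrected} forces $d_2<d_1$, whereas the hypothesis of \eqref{eq:printed} forces $d_2>d_1$. The next proposition, proved in Appendix~\ref{app:exact}, covers both ranges as well as $d_1=d_2$. We write $[t]_+=\max\{t,0\}$.

\begin{proposition}\label{prop:exact}
The inequality $U_2^*\le U_1^*$ holds if and only if
\begin{equation}\label{eq:exact}
b_2q_1-b_1q_2\;\le\;\nu_z^2\left(2(b_1-b_2)+\frac{\big[(b_0-b_2)q_1+(b_1-b_0)q_2\big]_+}{q_0}\right).
\end{equation}
\end{proposition}

In particular, $U_2^*\le U_1^*$ for all $d_0$ and $d_2$ as soon as $d_1\ge b_2M_1/\big(\nu_z^2(b_1-b_2)\big)$. The hypothesis of \eqref{eq:printed} bounds $d_2$ in terms of $d_1$. Hence, for fixed $\rho$ and fixed variances, the printed claim is true for all but finitely many pairs $(d_1,d_2)$.

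\section{Proposed Approach}\label{sec:approach}

The proof of Proposition~\ref{prop:main} rests on two observations.

(i) Given the label and the class types, the coordinates of $z-z'$ are independent. Moreover, a change of type adds to the variance in $B_1$ exactly what it removes in $B_2$. Splitting second moments into squared means and variances therefore gives the loss directly as a sum of squares.

(ii) Suppose that $B_2$ carries more weight than $B_1$. Move weight from $B_2$ to $B_1$ at the rate that preserves the mean distance of negative pairs. Since $b_1>b_2$, this uses less total weight. It also narrows the gap between the blocks and, when $q_1/b_1\le q_2/b_2$, lowers the remaining variance. The loss thus decreases.

This argument needs no trace formulas and solves no system of equations. It also remains valid when some optimal weights are zero.

\section{A Counterexample to the Printed Statement}\label{sec:counter}

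\textbf{Setup} Take
\[
\rho=\tfrac23,\qquad(\nu_2,\nu_z,\nu_0,\nu_1)=(1,2,3,4),\qquad(d_0,d_1,d_2)=(1,2,3).
\]
Then $v=1$, $b=(5,5,4)$, $M=(29,30,21)$ and $q=(58,30,14)$. Also $(\psi_1,\psi_2)=(40,26)$ and $(\eta_{01},\eta_{02})=(58,48)$, so the hypothesis of \eqref{eq:printed} holds:
\[
h_l=\frac{16}{13}<\frac{d_2+2}{d_1+2}=\frac54<\frac{480}{377}=h_u .
\]

\noindent\textbf{Results} The left side of \eqref{eq:exact} is $50$ and the right side is $292/29<11$. Hence $U_2^*>U_1^*$, and \eqref{eq:printed} fails.

This can also be checked without Proposition~\ref{prop:exact}. By Lemma~\ref{lem:loss} below, $U^*$ minimizes the strictly convex function
\[
r^2+4T^2+(U_1-U_2)^2+58U_0^2+30U_1^2+14U_2^2,
\]
where $r=\frac m2-5U_0-5U_1-4U_2$ and $T=U_0+U_1+U_2$. Put $\kappa=m/104698$ and
\[
U=\kappa\,(1224,\,2405,\,3563).
\]
Then $r=19952\kappa$ and $T=7192\kappa$, and the gradient vanishes because
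\[
58U_0=31U_1-U_2=5r-4T=70992\kappa,\qquad 15U_2-U_1=4r-4T=51040\kappa .
\]
Thus $U^*=U$, and the minority block receives about $48\%$ more total squared weight than the majority block.

\section{Discussion}

We have given a short proof of the corrected proposition of \cite{SB}, and an exact description of the parameters for which its conclusion holds. The qualitative message of that work survives: loss minimization favors the majority features whenever there are enough of them. For example, at the values $\rho=0.9$, $\nu_z=\nu_0=1$, $\nu_1=2$, $\nu_2=0.1$ from its simulations, the bound following Proposition~\ref{prop:exact} shows that $d_1\ge8$ suffices.

Our results concern diagonal representations and the population loss without a hinge. They do not affect the algorithm or the experiments of \cite{SB}. We leave open whether a comparable criterion exists for the hinged loss.

\appendix

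\section{Analysis of the Optimal Weights}\label{app:analysis}

\subsection{The Loss as a Sum of Squares}

For $U\in[0,\infty)^3$, write $T=\sum_jU_j$ and $r=\frac m2-\sum_jb_jU_j$, and define
\begin{equation}\label{eq:F}
F(U)=r^2+\nu_z^2T^2+v(U_1-U_2)^2+\sum_{j=0}^2q_jU_j^2 .
\end{equation}
Since all $q_j>0$, this quadratic is strictly convex and has a unique minimizer on $[0,\infty)^3$.

\begin{lemma}\label{lem:loss}
We have $\E[\widetilde\ell]\ge2F(U)$, with equality when $w_k^2$ is constant on each block. Consequently, $U^*$ is the minimizer of $F$ on $[0,\infty)^3$.
\end{lemma}

\begin{proof}
Given the label and the types, the coordinates of $z-z'$ are independent, with law $\mathcal N(0,2s_j)$ in block $j$, where
\[
(s_0,s_1,s_2)=\begin{cases}(\nu_z,\ \nu_z,\ \nu_z)&y=1,\\ (b_0,\ b_1+\varepsilon,\ b_2-\varepsilon)&y=0.\end{cases}
\]
Here $\varepsilon=(N/2-\rho)(\nu_1-\nu_2)$, and $N\sim\operatorname{Bin}(2,\rho)$ counts the classes of type $a_1$ in a negative pair. Thus $\varepsilon$ has mean $0$ and variance $v$.

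The square of a standard Gaussian has mean $1$ and variance $2$. Hence $d_g/2$ has conditional mean $\sum_js_jU_j$ and conditional variance $2\sum_js_j^2V_j$, where $V_j=\sum_{k\in B_j}w_k^4$. Therefore,
\begin{align*}
\tfrac14\E_{y=1}[d_g^2]&=\nu_z^2T^2+2\sum_j\nu_z^2V_j,\\
\tfrac14\E_{y=0}[(m-d_g)^2]&=r^2+v(U_1-U_2)^2+2\sum_j\E_{y=0}[s_j^2]\,V_j .
\end{align*}
The two lines add up to $\frac12\E[\widetilde\ell]$, and the total coefficient of $V_j$ is $2M_j$. By Cauchy--Schwarz, $V_j\ge U_j^2/d_j$, with equality when $w_k^2=U_j/d_j$ throughout $B_j$. Such weights exist for every $U\in[0,\infty)^3$.
\end{proof}

\subsection{Transfer of Weight (Proof of Proposition~\ref{prop:main})}\label{app:main}

\begin{proof}
Assume that $q_1/b_1\le q_2/b_2$, and let $U\in[0,\infty)^3$ have $U_2>U_1$. Since $U_2>0$, a small step in the direction $(0,1/b_1,-1/b_2)$ is feasible. It leaves $r$ unchanged, so half the derivative of $F$ in this direction is
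\[
\nu_z^2T\Big(\frac1{b_1}-\frac1{b_2}\Big)+v(U_1-U_2)\Big(\frac1{b_1}+\frac1{b_2}\Big)+\Big(\frac{q_1}{b_1}U_1-\frac{q_2}{b_2}U_2\Big).
\]
The first and third terms are negative and the second is nonpositive. Hence $U\ne U^*$, which proves the first claim.

For the second claim, put $\mu_j=M_j/b_j>\nu_z$. Since $b_1b_2-v=\E_{y=0}[s_1s_2]>\nu_z^2$, we have
\[
b_1b_2(\mu_1-\mu_2)=(b_1-b_2)(b_1b_2-v-\nu_z^2)>0 .
\]
The two versions of $h_l$ are therefore $\frac{\mu_1-\nu_z}{\mu_2-\nu_z}>\frac{\mu_1}{\mu_2}>1$. With either one, \eqref{eq:corrected} gives $\mu_1(1+2/d_1)\le\mu_2(1+2/d_2)$. As $\mu_1>\mu_2$, this implies $2\mu_1/d_1<2\mu_2/d_2$, that is, $q_1/b_1<q_2/b_2$.
\end{proof}

\subsection{The Exact Condition (Proof of Proposition~\ref{prop:exact})}\label{app:exact}

\begin{proof}
We first remove the term of $F$ that involves $\Delta(U)=U_1-U_2$. Let $Y$ minimize the strictly convex quadratic $F_0=F-v\Delta^2$ on $[0,\infty)^3$. If $Y\neq U^*$, then the derivative of $F_0$ at $U^*$ towards $Y$ is negative, while that of $F$ is nonnegative. Subtracting gives $2v\Delta(U^*)\big(\Delta(Y)-\Delta(U^*)\big)>0$, and so $\Delta(U^*)\Delta(Y)>0$. Thus, in all cases, $U_2^*>U_1^*$ if and only if $Y_2>Y_1$.

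Next, evaluate $r$ and $T$ at $Y$. The derivative $\frac12\partial_jF_0(Y)=q_jY_j+\nu_z^2T-b_jr$ is nonnegative, and it vanishes if $Y_j>0$. Hence $q_jY_j=[b_jr-\nu_z^2T]_+$. Here $r>0$, since otherwise $Y=0$, which gives $r=m/2>0$. With $\theta=\nu_z^2T/r$ we obtain
\[
Y_j=r\,[b_j-\theta]_+/q_j .
\]
Summing over $j$ shows that $\theta$ is the zero of the strictly increasing function
\[
\phi(t)=t-\nu_z^2\sum_j[b_j-t]_+/q_j,\qquad t\in\mathbb R .
\]

Finally, since $b_1>b_2$, we have $Y_2>Y_1$ if and only if
\begin{equation}\label{eq:compare}
\theta<b_2\quad\text{and}\quad(b_2-\theta)/q_2>(b_1-\theta)/q_1 .
\end{equation}
If $q_1\le q_2$, then \eqref{eq:compare} is impossible, and \eqref{eq:exact} holds because its left side is negative. If $q_1>q_2$, put $\tau=(b_2q_1-b_1q_2)/(q_1-q_2)$, so that
\[
\frac{b_1-\tau}{q_1}=\frac{b_2-\tau}{q_2}=\frac{b_1-b_2}{q_1-q_2}>0,\qquad
b_0-\tau=\frac{(b_0-b_2)q_1+(b_1-b_0)q_2}{q_1-q_2}.
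\]
Then \eqref{eq:compare} is equivalent to $\theta<\tau$, that is, to $\phi(\tau)>0$. By the last display, $(q_1-q_2)\phi(\tau)$ is the left side of \eqref{eq:exact} minus its right side. Hence $U_2^*>U_1^*$ exactly when \eqref{eq:exact} fails.
\end{proof}

\section{Comparison to the Original Argument}\label{app:comparison}

For $m=1$, the expected loss at the end of Appendix~B.1 of \cite{SB} equals $2F(U)$ with $U_j=d_ju_j^2$, so both analyses concern the same objective. To translate the notation, substitute
\[
\alpha_j=b_j-\nu_z,\qquad\beta_j=2(\alpha_j^2+v),\qquad\gamma_{0,j}=\nu_0\alpha_j,\qquad\gamma_{1,2}=\alpha_1\alpha_2-v .
\]
The same substitution gives \eqref{eq:h}. The discrepancy arises at two places in Appendix~B.2 of \cite{SB}.

(i) For $j=1,2$, the stationarity equation for $u_j^2$ is printed with $\psi_j=2\nu_z^2+2\nu_z\alpha_j+\beta_j$ in its denominator. Differentiating the loss gives $2\nu_z^2+2\nu_z\alpha_j+\beta_j/2=M_j$ instead.

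(ii) The two numerators in the expression for $d_1u_1^2-d_2u_2^2$ carry factors $d_1$ and $d_2$, respectively. These factors are lost in the display following the definition of $\xi$. Retaining them turns the ratio in \eqref{eq:printed} into the ratio in \eqref{eq:corrected}.

By Proposition~\ref{prop:main}, correcting (ii) gives a true statement, with or without (i). Correcting (i) alone does not. For the variances and the value of $\rho$ in \S\ref{sec:counter}, the bounds become $8/7$ and $240/203$. The dimensions $(d_0,d_1,d_2)=(1,4,5)$ give the ratio $7/6$, which lies between them. Yet \eqref{eq:exact} then reads $18\le4(2+15/58)$, which is false.

\end{document}
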